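# The Least Favourable Copula for Multi-Step Conformal Forecasting

Claude

*Autonomous unpublished manuscript*

***Abstract*—Copula conformal methods choose $H$ interval radii so that at most $k$ of $n$ past loss vectors fall outside the resulting box. The same vectors thus select the box and certify it. We ask which dependence among the horizons makes this certificate most misleading, and by how much. We prove a finite-sample comparison theorem: for every $n$ and $H$, over boxes of miscoverage at most $1/H$, the worst case is the copula under which exactly one horizon has a large loss. A Poisson version covers all boxes and bounds their largest log-likelihood ratio by a Gamma variable of shape $H$. It follows that Adaptive Copula Conformal Inference (ACCI) at a fixed level $\alpha$ undercovers on i.i.d. data by at most $(1+o(1))\sqrt{2\alpha H/n}$ when $1\ll H\ll n$. We construct data on which it loses at least 99.4% of this amount for $\alpha\le0.1$, and the fraction tends to one as $\alpha\to0$. An explicit choice of $k$ restores finite-sample validity for every method of choosing the box. The comparison also gives $n$ points of star discrepancy at most $1.15\sqrt{H/n}$ for every probability measure on $\mathbb R^H$.**

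***Index Terms*—Conformal inference, empirical copula, multi-step forecasting, stochastic comparison, star discrepancy.**

## I. Introduction

An auto-scaler that plans $H$ steps ahead needs a band that contains the whole future workload path. The IPOC framework of Chen et al. [1] obtains one from its ACCI module, which builds on CopulaCPTS [2]. ACCI searches over all $H$ radii for the tightest box that leaves roughly an $\alpha$ fraction of the stored loss vectors outside.

Both papers argue that, at a fixed level, this box covers an exchangeable test vector with probability at least $1-\alpha$. The argument treats the optimizer like a scalar quantile. However, the optimizer can move its allowance of misses to horizons whose sample tails happen to be light, and the conclusion fails (Example 1). The size of this effect depends on the unknown copula. We therefore ask: *which copula is least favourable to the empirical copula box, and how much coverage does it take away?* A useful answer should meet three requirements.

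*R1. Hold for every loss distribution:* The dependence among horizons is unknown and need not be smooth.

*R2. Hold for every selection rule:* Implementations use approximate solvers and differing objectives.

*R3. Have sharp constants:* Any slack in a correction becomes extra interval width.

Our contributions are as follows.

1. We identify the least favourable copula for boxes of miscoverage at most $1/H$, exactly and at every sample size. A Poisson comparison covers all boxes (Theorem 1).
2. We derive explicit marginal and training-conditional guarantees for arbitrary data-dependent boxes (Theorem 2).
3. We show that ACCI itself, with its estimated margins, nearly attains the resulting deficit $\sqrt{2\alpha H/n}$ (Theorem 3).
4. We prove the star discrepancy bound $1.15\sqrt{H/n}$ for arbitrary measures (Corollary 2). For comparison, [16] obtains the constant $2.4632$ for Lebesgue measure.

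## II. Related Works

*Conformal Inference:* Messoudi et al. [4] introduced copulas into multi-target conformal prediction. CopulaCPTS [2] added the optimization studied here, and ACCI [1] added the level update of Gibbs and Candès [3]. Our results do not affect the long-run frequency guarantee of that update. One can avoid selection bias by fixing the shape on separate data and calibrating a single scalar [5]. Yang and Kuchibhotla [6] bound the bias of selecting among finitely many conformal sets.

*Sampling and Discarding:* Consider a convex program in $H$ variables whose solution violates $k$ discarded samples. Campi and Garatti [7] bound the probability that its risk exceeds $v$ by $\binom{k+H-1}{k}\mathrm P(\mathrm{Bin}(n,v)\le k+H-1)$. For $k\gg H$, this requires a margin of order $\sqrt{kH\log(k/H)}/n$. Sharper results [8], [9], [10] restrict how samples are discarded. For boxes, we allow every rule and obtain the margin $\sqrt{2kH}/n$ to leading order.

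*Empirical Processes and Discrepancy:* The closest precedent for Theorem 1 is due to Adler and Brown [11]. They used Slepian's inequality to identify a worst distribution for the Gaussian limit of the bivariate Kolmogorov–Smirnov statistic. Their bounds in higher dimensions, like Talagrand's [12], contain unspecified constants. Heinrich et al. [13] proved the star discrepancy bound $c\sqrt{H/n}$. For Lebesgue measure, chaining gave $c=10$ [14], $2.4968$ [15] and $2.4632$ [16], and Suzuki [17] recently refined the covers used in those proofs. Our proof uses no chaining.

## III. Preliminary

### A. Loss Boxes

Let $Z_1,Z_2,\ldots$ be i.i.d. loss vectors in $\mathbb R^H$ with law $\mu$. This is the setting of [2], and a special case of the exchangeability assumed for a fixed level in [1].

*Definition 1 (Box):* A box is a threshold vector $s\in[-\infty,\infty]^H$. Its miss set, miscoverage and miss count are

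$$A(s)=\{z:z_j>s_j\text{ for some }j\},\qquad p(s)=\mu(A(s)),\qquad N_n(s)=\#\{i\le n:Z_i\in A(s)\}.$$

We assume that the marginal distribution functions $F_j$ are continuous. Our upper bounds lose no generality by this. Any random vector has the law of $(F_j^{-1}(U_j))_j$ for some $U$ with uniform margins, and $F_j^{-1}(U_j)>s_j$ exactly when $U_j>F_j(s_j)$.

### B. The Empirical Copula Box

ACCI splits its loss set into $\mathcal L_{cal}$, of size $m$, and $\mathcal L_{cop}=\{Z_1,\ldots,Z_n\}$. For some $\omega\in[0,1]$ it estimates the margins by

$$\hat F_j(u)=\frac{\omega+\#\{z\in\mathcal L_{cal}:z_j<u\}}{m+1}.$$

*Definition 2 (ACCI Box):* An ACCI box with allowance $k$ is any measurable solution of

$$\min_s\ \sum_j\hat F_j(s_j)\qquad\text{s.t.}\quad N_n(s)\le k.\tag{1}$$

The nominal allowance is $k=\lfloor\alpha(n+1)\rfloor-1$.

This is [1, Eq. (9)], with the containment constraint used in the proof of [1, Theorem 1] and in [2].

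*Example 1:* Take independent horizons, $m=n=9$ and $\alpha=0.1$, so that $k=0$. Every solution of (1) misses at horizon $j$ if a value from $\mathcal L_{cal}$ lies above all values from $\mathcal L_{cop}$ and below the test value. This has probability $\frac1{n+1}\cdot\frac m{m+n+1}=\frac9{190}$. Coverage is therefore at most $(181/190)^H$, which is below $0.87$ for $H=3$ and below $0.24$ for $H=30$.

**TABLE I. Symbols and Notations**

| Symbol | Definition |
|---|---|
| $\lvert x\rvert$ | sum of the coordinates of $x\ge0$ |
| $\wedge,\vee$ | coordinatewise minimum and maximum |
| $X\preceq Y$ | $\mathrm P(X>u)\le\mathrm P(Y>u)$ for all $u$ |
| $\Gamma_H$ | sum of $H$ independent standard exponentials |
| $D(k,w)$ | $w-k-k\log(w/k)$, with $D(0,w)=w$ |
| $\Phi,\bar\Phi$ | standard normal distribution function and tail |

## IV. Formulation and Modeling

We first give boxes coordinates in which miscoverage is additive under every copula. We then record two standard comparison tools.

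### A. From Thresholds to Budgets

Let the horizons take turns. Horizon $j$ removes mass $x_j$ from the top of whatever the earlier horizons have left. Cutting one coordinate at a time goes back to Wald [18], and the procedure is the serial dictatorship of allocation theory. Thiémard [19] uses a related decomposition for Lebesgue measure. The property we need is monotonicity in the entire budget vector.

*Lemma 1 (Budget Coordinates):* There are Borel sets $S(x)$, $x\in[0,\infty)^H$, such that:

- (a) $\mu(S(x))=\min(1,|x|)$;
- (b) $x\le y$ implies $S(x)\subseteq S(y)$;
- (c) every box $s$ has a budget $x$ with $|x|=p(s)$ and $S(x)=A(s)$ up to a $\mu$-null set.

*Proof:* Put $S_0(x)=\emptyset$. Let $\sigma_j(x)$ be the least $\sigma\in[-\infty,\infty]$ with

$$\mu\big(\{z_j>\sigma\}\setminus S_{j-1}(x)\big)\le x_j.\tag{2}$$

Set $S_j(x)=S_{j-1}(x)\cup\{z_j>\sigma_j(x)\}$ and $S=S_H$. The left side of (2) decreases continuously from $1-\mu(S_{j-1})$ to $0$. Hence $\mu(S_j)=\min(1,\mu(S_{j-1})+x_j)$, which gives (a).

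For (b), suppose $S_{j-1}(x)\subseteq S_{j-1}(y)$. Passing from $x$ to $y$ can only lower the left side of (2) and raise its right side. Thus $\sigma_j(y)\le\sigma_j(x)$, and $S_j(x)\subseteq S_j(y)$.

For (c), let $x_j=\mu(\{z_j>s_j\}\setminus\bigcup_{i<j}\{z_i>s_i\})$. If $\sigma_i(x)\le s_i$ for all $i<j$, then $s_j$ satisfies (2), so $\sigma_j(x)\le s_j$. By induction $S(x)\supseteq A(s)$, and both sets have measure $|x|$. □

Consequently, every nonempty finite family of budgets with $|x^a|\le1$ satisfies

$$\mu\Big(\bigcap_aS(x^a)\Big)\ge\Big|\bigwedge_ax^a\Big|,\qquad\mu\Big(\bigcup_aS(x^a)\Big)\le\Big|\bigvee_ax^a\Big|.\tag{3}$$

### B. From One Loss to a Loss Set

The next lemma is the closure of the concordance order under independent sums [20].

*Lemma 2:* Let $\xi,\eta$ be random vectors in $\{0,1\}^r$. Suppose that, for $e\in\{0,1\}$ and every index set $I$,

$$\mathrm P(\xi_a=e\ \ \forall a\in I)\ge\mathrm P(\eta_a=e\ \ \forall a\in I).$$

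Let $X$ and $Y$ be sums of $n$ independent copies of $\xi$ and $\eta$, respectively. Then $\mathrm P(X\ge b)\ge\mathrm P(Y\ge b)$ and $\mathrm P(X\le b)\ge\mathrm P(Y\le b)$ for every $b\in[-\infty,\infty]^r$.

*Proof:* Replace the copies of $\xi$ by copies of $\eta$ one at a time, conditioning on the sum $w$ of the other terms. The event $\{w+\xi\ge b\}$ is either impossible or of the form $\{\xi_a=1\ \forall a\in I\}$. Its probability therefore cannot increase. The other inequality uses $e=0$. □

### C. From Poisson to Fixed Sample Size

*Lemma 3 (Poisson Form [22] of the Zubkov–Serov Inequality [21]):* If $M$ is Poisson with mean $\nu$ and $n\ge1$ is an integer, then

$$\mathrm P(M<n)\le\Phi\Big(\operatorname{sgn}(n-\nu)\sqrt{2D(n,\nu)}\Big)\le\mathrm P(M\le n).$$

Below, $M$ is always independent of the loss vectors.

## V. Framework Design

### A. Conception of the Spike Copula

Both inequalities in (3) become equalities when the horizons draw on disjoint tails.

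*Definition 3 (Spike Copula):* Choose $J$ uniformly from $\{1,\ldots,H\}$. Given $J$, draw the coordinates independently, with coordinate $J$ uniform on $[1-1/H,1]$ and the others uniform on $[0,1-1/H]$. The resulting law $\mu^\star$ has uniform margins.

Under $\mu^\star$, each horizon gives the optimizer a separate opportunity to overfit.

### B. Design of the Certified Box

Algorithm 1 lowers the allowance enough to pay for these $H$ opportunities. Line 4 may use any objective and any solver.

> **Algorithm 1: Certified Copula Box.**
>
> **Input:** Loss vectors $Z_1,\ldots,Z_n$, level $\alpha\in(0,1)$, optional failure probability $\beta$.
>
> 1. If $\beta$ is absent, set $k=\big\lfloor\alpha n-\sqrt{2\alpha nH}-\alpha\sqrt{n/(2\pi)}\big\rfloor$.
> 2. Otherwise, take the largest integer $0\le k<\alpha n$ with $2\mathrm P(\Gamma_H\ge D(k,\alpha n))\le\beta$.
> 3. If no nonnegative $k$ results, return $\hat s=(\infty,\ldots,\infty)$.
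> 4. Return any $\hat s$ with $N_n(\hat s)\le k$, for example a solution of (1).

## VI. Theoretical Analysis

### A. The Extremality of the Spike Copula

*Theorem 1:* Let $\psi(p,N)$ be continuous in $p\ge0$. Suppose it is either nondecreasing in $N$ for all $p$, or nonincreasing in $N$ for all $p$.

(i) For every $n$, the variable

$$\sup_{s:\,p(s)\le1/H}\psi\big(p(s),N_n(s)\big)$$

is stochastically largest when $\mu=\mu^\star$.

(ii) Let $M$ be Poisson with mean $\nu$, and let $\Pi_1,\ldots,\Pi_H$ be independent Poisson processes of rate $\nu$. For every $\mu$,

$$\sup_s\psi\big(p(s),N_M(s)\big)\preceq\sup_{x\ge0}\psi\Big(|x|,\sum_j\Pi_j(x_j)\Big).$$

*Proof:* Approximate the finite coordinates of $s$ from above by rationals. The miscoverage increases to $p(s)$, and the miss count eventually equals that of $s$. So the suprema over boxes can be taken over a fixed countable family. It suffices to treat finitely many boxes $s^1,\ldots,s^r$.

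Let $x^1,\ldots,x^r$ be their budgets. By monotonicity, the event that all $r$ values of $\psi$ are at most $u$ says that the count vector is at most $b$, or at least $b$, for a deterministic vector $b$. We can therefore use Lemma 2.

(i) Let $\xi_a$ indicate that a draw from $\mu$ lies in $A(s^a)$. Let $\eta_a$ indicate that a draw from $\mu^\star$ misses the box $(1-x^a_j)_j$. All $x_j^a$ are at most $1/H$, so the tails of different horizons are disjoint under $\mu^\star$. This box therefore has miscoverage $|x^a|=p(s^a)$. For nonempty $I$, disjointness also gives

$$\mathrm P(\eta_a=1\ \forall a\in I)=\Big|\bigwedge_{a\in I}x^a\Big|,\qquad\mathrm P(\eta_a=0\ \forall a\in I)=1-\Big|\bigvee_{a\in I}x^a\Big|.$$

By (3), the hypothesis of Lemma 2 holds, and (i) follows.

(ii) With probability $1/H$ draw $\xi$ as above, and otherwise set $\xi=0$. Let $(J,U)$ be uniform on $\{1,\ldots,H\}\times[0,1]$, and put $\eta_a=\mathbf 1\{U\le x^a_J\}$. The two probabilities for $\eta$ are now $|\bigwedge_I x^a|/H$ and $1-|\bigvee_I x^a|/H$. Again (3) verifies the hypothesis.

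Apply Lemma 2 conditionally on a Poisson number of copies with mean $\nu H$. By Poisson thinning, the two sums have the laws of $(N_M(s^a))_a$ and $(\sum_j\Pi_j(x_j^a))_a$. □

In particular, for all $n,k$ and $v<1/H$, the spike copula maximizes the probability that some box has $N_n(s)\le k$ and $p(s)>v$. To see this, take $\psi=p\,\mathbf 1\{N\le k\}$, and note that any such box can be enlarged continuously until $v<p(s)\le1/H$.

*Corollary 1:* For $M$ Poisson with mean $\nu$ and every real $\theta$,

$$\sup_s\big[\theta N_M(s)-(e^\theta-1)\nu p(s)\big]\preceq\Gamma_H.\tag{4}$$

*Proof:* For this linear $\psi$, the right side of Theorem 1(ii) is a sum of $H$ independent suprema. Each process $\exp(\theta\Pi_j(x)-(e^\theta-1)\nu x)$ is a nonnegative martingale starting at one. By Ville's inequality, each supremum exceeds $u\ge0$ with probability at most $e^{-u}$. □

For $\theta<0$, these martingales have no upward jumps and tend to zero, so Ville's inequality is an equality. Under $\mu^\star$, the left side of (4) therefore tends in law to $\Gamma_H$ as $\nu\to\infty$. No smaller distribution can replace $\Gamma_H$.

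### B. The Effectiveness of the Certified Box

*Theorem 2:* The following hold for every $\mu$, $n$ and $H$.

(i) For $0\le k<nv$,

$$\mathrm P\big(\exists s:\ N_n(s)\le k,\ p(s)>v\big)\le2\,\mathrm P\big(\Gamma_H\ge D(k,nv)\big).$$

(ii) Let $\hat s$ be any random box, however it depends on the sample, and let $\bar p=\mathbb E\,p(\hat s)$. Then

$$\bar p\le\frac{\mathbb E N_n(\hat s)}n+\sqrt{\frac{2H\bar p}n}+\frac{\bar p}{\sqrt{2\pi n}}.\tag{5}$$

(iii) Algorithm 1 satisfies $\bar p\le\alpha$ with Line 1, and $\mathrm P(p(\hat s)>\alpha)\le\beta$ with Line 2.

*Proof:* Let $M$ be Poisson with mean $n$.

(i) If the event occurs and $M\le n$, it also occurs with $N_M$ in place of $N_n$. Lemma 3 gives $\mathrm P(M\le n)\ge1/2$, so the probability is at most twice that of the event for $N_M$. On the latter event, the left side of (4) with $\theta=\log(k/(nv))$ is at least $D(k,nv)$. For $k=0$, let $\theta\to-\infty$.

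(ii) Choose $M,Z_{n+1},Z_{n+2},\ldots$ independently of $(\hat s,Z_1,\ldots,Z_n)$. By Stirling's bound, $\mathbb E(M-n)_+=n\mathrm P(M=n)\le\sqrt{n/(2\pi)}$. Hence

$$\mathbb EN_M(\hat s)\le\mathbb EN_n(\hat s)+\bar p\sqrt{n/(2\pi)}.$$

Taking expectations in (4) with $\theta=-t<0$ gives $(1-e^{-t})n\bar p-t\,\mathbb EN_M(\hat s)\le H$. Since $1-e^{-t}\ge t-t^2/2$,

$$n\bar p-\mathbb EN_M(\hat s)\le\inf_{t>0}\Big(\frac Ht+\frac{tn\bar p}2\Big)=\sqrt{2Hn\bar p}.$$

The two displays give (5).

(iii) The infinite box never misses, so assume $k\ge0$. The claim for Line 2 is (i). For Line 1, put $f(p)=p(1-1/\sqrt{2\pi n})-\sqrt{2Hp/n}$. Then (5) gives $f(\bar p)\le k/n\le f(\alpha)$. Since $f(\alpha)\ge0$ and $f(p)/\sqrt p$ is strictly increasing, $\bar p\le\alpha$. □

Inequality (5) permits a random allowance. It therefore applies at each step of ACCI with its adaptive level $\alpha_t$ as well.

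### C. The Coverage Deficit of ACCI

Theorem 1 concerns the worst box, which (1) need not select. We now show that (1) can overfit almost as much as (5) permits.

Let $W$ be standard Brownian motion and $\zeta$ a standard normal variable. Spitzer's identity gives, for $\lambda>0$,

$$g(\lambda):=\mathbb E\max_{0\le t\le1}(W_t-\lambda t)=\int_0^1\frac{\mathbb E(W_t-\lambda t)_+}{t}\,dt=\frac{\frac12-\mathbb E(\zeta-\lambda)_+^2}{\lambda}.$$

This function is convex and differentiable, with $g'(0+)=-1/2$ and $g'(\infty)=0$. For $0<\alpha<1/2$, choose $\lambda$ with $g'(\lambda)=-\alpha$ and define

$$\kappa(\alpha)=\alpha\lambda+g(\lambda).$$

Let $\tau$ be the almost surely unique maximizer of $W_t-\lambda t$ on $[0,1]$. Since $-\mathbb E\tau$ is a subgradient of $g$ at $\lambda$,

$$\mathbb E\tau=\alpha,\qquad\mathbb EW_\tau=\kappa(\alpha).\tag{6}$$

*Theorem 3:* Fix $\alpha\in(0,1/2)$. Let $H\to\infty$, $n/H\to\infty$ and $k/n\to\alpha$, with $m/n$ bounded away from zero. For every choice of ACCI box $\hat s$,

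$$\big(\kappa(\alpha)-o(1)\big)\sqrt{\frac Hn}\ \le\ \sup_\mu\mathbb E\,p(\hat s)-\frac kn\ \le\ \big(\sqrt{2\alpha}+o(1)\big)\sqrt{\frac Hn}.$$

The ratio $\kappa(\alpha)/\sqrt{2\alpha}$ exceeds $0.994$ for $\alpha\le0.1$, and tends to one as $\alpha\to0$.

*Proof:* Inequality (5) first gives $\bar p\le\alpha+o(1)$, and then the upper bound.

The arithmetic–geometric mean inequality gives $\kappa(\alpha)^2\ge2\alpha(1-2\mathbb E(\zeta-\lambda)_+^2)$. Here $\lambda\to\infty$ as $\alpha\to0$. Also $-g'(2)>0.11$, so $\lambda>2$ for $\alpha\le0.1$, and $\mathbb E(\zeta-2)_+^2<0.0058$. This proves the claims about the ratio.

For the lower bound, we add a rare common burst to the spike model. The burst makes the error in the estimated margins negligible. Write $\kappa=\kappa(\alpha)$, and take $H$ large throughout.

*Step 1: The law.* Index the horizons by $0,\ldots,h$, where $h=H-1$. Put

$$c=H^{-1/4},\qquad\Lambda=1+\frac{ch}{1-c}.$$

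Draw a type $J$ with $\mathrm P(J=0)=c$ and $\mathrm P(J=j)=(1-c)/h$ for $j\ge1$. Given $J$, the coordinates are independent. Coordinate $j$ is uniform on $[1,2]$ if $J\in\{0,j\}$, and uniform on $[0,1]$ otherwise. Define

$$G(s)=\sum_j\big(1-F_j(s_j)\big),\qquad\tilde p(s)=c+\frac{G(s)-c}\Lambda\ge0.$$

By optimality in (1), every feasible $s'$ satisfies

$$\tilde p(\hat s)\ge\tilde p(s')-\frac2\Lambda\sum_j\|\hat F_j-F_j\|_\infty.\tag{7}$$

By the one-dimensional Dvoretzky–Kiefer–Wolfowitz inequality, the last term has mean $O(1/(c\sqrt m))=o(\sqrt{H/n})$.

*Step 2: The objective controls miscoverage.* We claim that

$$p(s)\le\tfrac34\ \text{ and }\ \tilde p(s)\ge\tfrac\alpha2\quad\Longrightarrow\quad p(s)\ge\tilde p(s).\tag{8}$$

Let $t_j$ and $d_j$ be the probabilities that uniform variables on $[1,2]$ and $[0,1]$, respectively, exceed $s_j$. Put $\bar t=h^{-1}\sum_{j\ge1}t_j$ and $\Delta=\sum_{j\ge0}d_j$. Then $G\le ct_0+\Lambda(1-c)\bar t+\Delta$, so

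$$\tilde p\le c+(1-c)\bar t-\frac{c(1-t_0)}\Lambda+\frac\Delta\Lambda.\tag{9}$$

Since $d_j>0$ forces $t_j=1$, a vector of type $j\ge1$ is covered with probability $(1-t_j)\prod_i(1-d_i)$. A vector of type $0$ is covered with probability $\prod_j(1-t_j)$. With $w=(1-c)(1-\bar t)e^{-\Delta}$, we obtain $1-p\le c(1-t_0)e^{-h\bar t}+w$. Equivalently,

$$p\ge c+(1-c)\bar t-c(1-t_0)e^{-h\bar t}+w(e^\Delta-1).\tag{10}$$

If $p\le3/4$, then $w\ge1/4-c\ge1/8$. Hence $\Delta\le\log8$ and $w(e^\Delta-1)\ge\Delta/\Lambda$. If also $\tilde p\ge\alpha/2$, then (9) gives $\bar t\ge\alpha/4$, so $e^{-h\bar t}\le1/\Lambda$. Comparing (9) with (10) proves (8).

*Step 3: Feasible boxes.* Let $M$ be Poisson with mean $n$. Among $Z_1,\ldots,Z_M$, let $\Pi_0$ count the vectors of type $0$. For $j\ge1$, let $\Pi_j(t)$ count those of type $j$ whose $j$th coordinate exceeds $2-t$. These are independent, left-continuous Poisson processes on $[0,1]$ of rate $\rho=n(1-c)/h\to\infty$. Put

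$$W_j(t)=\frac{\rho t-\Pi_j(t)}{\sqrt\rho},\qquad K=k-\Pi_0-|M-n|.$$

By Chebyshev's inequality, the event $\Omega=\{0\le K\le\sum_{j\ge1}\Pi_j(1)\}$ has probability $1-O(1/n)$. The processes have unit jumps, so on $\Omega$ there is a $t\in[0,1]^h$ with $\sum_{j\ge1}\Pi_j(t_j)=K$.

For any such $t$, set $s'_0=1$ and $s'_j=2-t_j$. This box is feasible, because $N_n(s')\le N_M(s')+|M-n|=k$. Moreover,

$$n\tilde p(s')=cn+K+\sqrt\rho\sum_{j\ge1}W_j(t_j),\qquad\mathbb E|cn+K-k|\le2\sqrt n.\tag{11}$$

*Step 4: Choosing $t$.* Let $\tau_j$ be the first maximizer of $W_j(t)-\lambda t$. By Donsker's theorem and uniqueness of $\tau$, the pair $(\tau_j,W_j(\tau_j))$ converges in law to $(\tau,W_\tau)$. Doob's inequality gives $\mathbb E\|W_j\|_\infty^2\le4$. The means therefore converge to those in (6), and the variances are bounded.

Fix $\varepsilon\in(0,1)$ and let $h_0=\lfloor(1-\varepsilon)h\rfloor$. By independence, $h^{-1}\sum_{j=1}^{h_0}W_j(\tau_j)\to(1-\varepsilon)\kappa$ in $L^2$. Also, in probability,

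$$\frac1n\sum_{j=1}^{h_0}\Pi_j(\tau_j)\to(1-\varepsilon)\alpha,\qquad\frac1n\sum_{j>h_0}\Pi_j(1)\to\varepsilon,\qquad\frac Kn\to\alpha.$$

With probability tending to one, we can thus take $t_j=\tau_j$ for $j\le h_0$ and use the remaining coordinates to bring the total count to $K$. On the rest of $\Omega$, take any $t$ with total count $K$.

The coordinates $j>h_0$ contribute at most $2(h-h_0)$ in expected absolute value to $\sum_jW_j(t_j)$. The rest of $\Omega$ contributes $o(h)$, by the Cauchy–Schwarz inequality. Therefore

$$\mathbb E\Big[\Big(\kappa h-\sum_{j\ge1}W_j(t_j)\Big)_+;\ \Omega\Big]\le\big((\kappa+2)\varepsilon+o(1)\big)h.$$

Let $b=k/n+\kappa\sqrt{H/n}$. Combine this estimate with (7), (11) and $h\sqrt\rho\sim\sqrt{nH}$, using $\tilde p\ge0$ outside $\Omega$. Since $\varepsilon$ is arbitrary,

$$\mathbb E\big(b-\tilde p(\hat s)\big)_+=o\big(\sqrt{H/n}\big).$$

Eventually $3\alpha/4\le b\le3/4$, and then every box satisfies $(b-p)_+\le3(b-\tilde p)_+$. Indeed, the left side vanishes if $p>3/4$. If $\tilde p<\alpha/2$, the right side is at least $b$. The remaining case is (8). Hence $\mathbb E(b-p(\hat s))_+=o(\sqrt{H/n})$, which proves the lower bound. □

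With the nominal allowance, $k/n=\alpha+O(1/n)$, so Theorem 3 measures the coverage deficit of ACCI. It also shows that, for $\alpha\le0.1$, the correction in Line 1 of Algorithm 1 cannot be reduced asymptotically by more than 0.6%.

### D. The Accuracy of the Joint Empirical Distribution

Write $F=1-p$ and $F_n=1-N_n/n$ for the joint distribution function and its empirical version.

*Theorem 4:* For every $\mu$, $n$ and $H$, all $u,z>0$, and either sign,

$$\mathrm P\Big(\sqrt n\,\sup_s\pm(F-F_n)(s)>u\Big)\le\frac{\mathrm P(\Gamma_H>2zu)}{\bar\Phi(z)}.$$

*Proof:* Put $\theta=\pm2z/\sqrt n$, $r=\theta/(e^\theta-1)$ and $\nu=nr$. Define

$$E_i=\Big\{\sup_s\theta\big(N_i(s)-np(s)\big)>2zu\Big\}.$$

The event in the theorem is $E_n$. For $M$ Poisson with mean $\nu$, (4) gives $\mathrm P(E_M)\le\mathrm P(\Gamma_H>2zu)$.

If $\theta>0$, then $E_i$ increases with $i$ and $\nu<n$. If $\theta<0$, then $E_i$ decreases with $i$ and $\nu>n$. In either case Lemma 3 gives

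$$\mathrm P(E_M)\ge\bar\Phi\big(\sqrt{2D(n,\nu)}\big)\,\mathrm P(E_n).$$

Let $q=1/\theta-1/(e^\theta-1)\in(0,1)$. By Hoeffding's lemma,

$$\frac{D(n,\nu)}n=r-1-\log r=\log(1-q+qe^\theta)-q\theta\le\frac{\theta^2}8.$$

Thus $2D(n,\nu)\le z^2$, and the claim follows. □

## VII. Numerical Study

### A. Size of the Correction

Table II evaluates Line 1 of Algorithm 1. The entries come from the formula, and no simulation is involved.

**TABLE II. Allowance $k$ at $\alpha=0.1$**

| $n$ | Nominal | Certified, $H=5$ | Certified, $H=10$ | Certified, $H=30$ |
|---|---|---|---|---|
| 1,000 | 99 | 67 | 54 | 21 |
| 10,000 | 999 | 896 | 854 | 751 |

### B. Case Study: Star Discrepancy

*Corollary 2:* For every probability measure on $\mathbb R^H$ and every $n$, there are $n$ points, not necessarily distinct, with

$$\sup_s|F_n(s)-F(s)|\le1.15\sqrt{H/n}.$$

*Proof:* For $H=1$, the quantiles of orders $(2i-1)/(2n)$ have error at most $1/(2n)$. Otherwise, apply Theorem 4 to both signs with $u=1.15\sqrt H$. It suffices to show that the total failure probability is below one.

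For $H=2$, take $z=2.4$. The total is at most $2\cdot8.8e^{-7.8}/\bar\Phi(2.4)<0.89$.

For $H\ge3$, take $z=1.7\sqrt H$, so that $y:=2zu=3.91H$. A geometric series and Stirling's bound give

$$\mathrm P(\Gamma_H>y)=e^{-y}\sum_{i<H}\frac{y^i}{i!}\le\frac{e^{-y}y^H}{2.91\,H!}\le\frac{e^{-1.546H}}{2.91\sqrt{2\pi H}}.$$

Since $1/\bar\Phi(z)\le\sqrt{2\pi}(z+1/z)e^{z^2/2}$, the total is at most

$$\frac2{2.91}\Big(1.7+\frac1{1.7H}\Big)e^{-0.1H}<0.97.\qquad\square$$

Thus $\lceil1.33H/\varepsilon^2\rceil$ points suffice for star discrepancy $\varepsilon$ under any measure. The corresponding coefficient from [16], for Lebesgue measure, is $6.07$.

## VIII. Conclusion

Among boxes of miscoverage at most $1/H$, an empirical copula is most misleading when large losses never coincide. The Poisson form of this comparison gives an explicit correction for ACCI at every level, and ACCI nearly exhausts that correction in the worst case. Three limitations remain. We do not identify an exact fixed-sample maximizer above miscoverage $1/H$. The two constants in Theorem 3 coincide only as $\alpha\to0$. Finally, the guarantees assume independent loss vectors, so overlapping forecast windows from a single stream need further analysis.
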